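# Similarity of Information in Coordination Games: Exact Conditions for Every Number of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak, Deb and Kuvalekar show that, in binary-action affine coordination games with private values, greater Concentration Along the Diagonal (CAD) is equivalent to a larger set of symmetric pure equilibria. Their common-value counterpart concerns cutoff equilibria and assumes affinely independent posteriors. We keep their finite, exchangeable signals with fixed marginals, and allow any finite number of actions, with pairwise miscoordination losses that obey the triangle inequality. For each number of actions we find the necessary and sufficient condition under which CAD in every state is equivalent to a larger equilibrium set. Private values always qualify. With common values, distinct posteriors suffice if there are at least five actions, and five is optimal. For binary-action cutoff equilibria, we replace affine independence by a weaker condition, which is also necessary when some state gives every signal positive probability. Affine independence needs as many states as signals. With strictly totally positive signals, four states are enough for any number of signals, and four is optimal.

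## 1 Introduction

Depositors, traders and firms increasingly draw on the same sources of news. One expects this to help them act alike, but the claim needs a definition of similar information. Basak, Deb and Kuvalekar (2026a), henceforth BDK, supply one. Information is more *concentrated along the diagonal* (CAD) if the marginal distributions are unchanged and every way of receiving different signals becomes weakly less likely.

BDK support the definition with two theorems on binary-action affine coordination games. Under private values, an increase in CAD is equivalent to an expansion of the set of symmetric pure equilibria in every such game. Under common values, a weaker order, contour-CAD, plays the same role for cutoff equilibria, provided the posteriors about the state are affinely independent. This proviso excludes every model with more signals than states. BDK remark that it may not be the weakest possible.

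We ask when such an equivalence is true. An example shows that it can fail, and that the number of actions matters.

### Two actions or three: An example

Two players face equally likely states $L$ and $H$. Each sees a signal in $\{1,2,3\}$, with probabilities $(\frac16,\frac13,\frac12)$ in state $H$ and the reverse in state $L$. The three types therefore assign probabilities $\mu=\frac14,\frac12,\frac34$ to $H$. Under $F$ the signals are conditionally independent. The structure $G$ differs only in state $H$:

$$
F^H=\frac1{36}\begin{pmatrix}1&2&3\\2&4&6\\3&6&9\end{pmatrix},
\qquad
G^H=\frac1{36}\begin{pmatrix}0&4&2\\4&0&8\\2&8&8\end{pmatrix}.
$$

Moving from $G$ to $F$ makes the extreme disagreement $(1,3)$ more likely, so $F$ is not more similar than $G$ in either order.

Yet no equilibrium of any two-action common-value coordination game is lost. The probability of meeting the other action can rise only for type 1 when type 3 is alone in her action, or in the mirror case. Consider the first case. Types 2 and 3 are still content under $F$. By conditional independence, the gain from type 3's action is affine in $\mu$. It is nonnegative at $\frac34$ and nonpositive at $\frac12$, hence nonpositive at $\frac14$. So type 1 is content as well.

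Now let each player stay out, go long or go short. The expected returns are $0$, $8\mu-\frac{11}{2}$ and $\frac{16}{9}-8\mu$, and a player who trades earns one more unit if the other also trades. Type 3 goes long and type 2 stays out, whatever the other player does. Type 1 loses $\frac29$ by going short, before the bonus. She meets type 3 with probability $\frac5{24}$ under $G$ and $\frac14$ under $F$. As $\frac5{24}<\frac29<\frac14$, the equilibrium in which only type 3 trades exists under $G$ and disappears under $F$. The third action detects a fall in similarity that no two-action game can detect.

Our first result, Theorem 1, gives the general answer. We study games in which a player bears a loss against each opponent, and the losses satisfy the triangle inequality. With two actions, these are the affine coordination games. An increase in CAD in every state preserves all symmetric pure equilibria of these games. For each number of actions, the theorem states exactly when the converse holds. With common values and full-support signals, posteriors must be distinct, and the remaining requirement is as follows.

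| Actions | Requirement on the posteriors |
|---|---|
| 2 | They are the vertices of a polytope in which every two vertices span an edge, or the vertices of a simplex of dimension at least two together with one relative interior point. |
| 3 | If one lies strictly between two others, those two are extreme points. |
| 4 | No five are collinear. |
| 5 or more | None. |

The theorem also covers private values, payoffs with both private and common components, and signals without full support. BDK's private-value theorem is the case of one state and two actions.

Our second result, Theorem 2, stays with two actions and cutoff equilibria. It replaces affine independence by a weaker condition, which cannot be weakened further if some state has full support. For strictly totally positive signals, such as binomial ones, the condition holds with four states and any number of signals. With three states, it fails as soon as there are five signals.

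### 1.1 Related Literature

The closest work is BDK. The two orders are theirs, and they note that CAD is equivalent to an order of Meyer (1990). We also borrow their way of proving necessity: make one type indifferent, give the others dominant choices, and confine the strategic interaction to one state. We add the extension to many actions, the exact conditions, and the construction showing that when these conditions fail, some fall in similarity escapes *every* game. Basak, Deb and Kuvalekar (2026b) apply CAD to collective action. Gossner (2000) and Bergemann and Morris (2016) also compare information structures through equilibrium sets.

Our class of payoffs is known. The triangle inequality is a weak form of the marginal bandwagon property of Kandori and Rob (1998), and Chierichetti, Kleinberg and Oren (2013) study metric miscoordination costs on networks. The geometric tools are classical too. Gale (1963) treats neighborly polytopes, and Karlin (1968) treats the sign changes of totally positive kernels. Replacing linear independence of beliefs by a convexity condition has a precedent in Crémer and McLean (1988), in a different problem.

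## 2 Environments and Orders of Similarity

There are $N\ge2$ players, a finite set of states $\Theta$ with a full-support prior $\mu_0$, and a set of signals, or types, $S=\{1,\dots,n\}$ with $n\ge2$. In state $\theta$, each player's signal has distribution $\pi_\theta$, with support $S_\theta$. Type $s$ has probability $p(s)=\sum_\theta\mu_0(\theta)\pi_\theta(s)>0$ and posterior $\mu_s\in\Delta(\Theta)$. She also has a vector $x_s\in\mathbb R^q$, $q\ge0$, of private characteristics. We call these data an *environment*, and we call

$$z_s=(\mu_s,x_s)$$

the *position* of type $s$. Values are *common* if $q=0$. They are *private* if there is one state and $x_s$ is the $s$-th unit vector of $\mathbb R^n$.

An *information structure* $F$ assigns to each state an exchangeable distribution on $S^N$ with marginal $\pi_\theta$. All structures that we compare thus have the same marginals. Let $F^\theta(s,t)$ be the probability in state $\theta$ that two given players see $s$ and $t$, and let $F^\theta(s,K)=\sum_{t\in K}F^\theta(s,t)$. For any two structures, $F^\theta-G^\theta$ is a symmetric matrix with zero row sums.

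### 2.1 Concentration along the diagonal

We state BDK's orders with joint probabilities and apply them state by state. Since marginals are fixed, this agrees with their formulation through conditional beliefs.

**Definition 1 (CAD).** $F\succeq_{CAD}G$ if $F^\theta(s,t)\le G^\theta(s,t)$ for all $\theta$ and all $s\ne t$.

### 2.2 Contour sets

Let $K_j=\{j,\dots,n\}$. Put $\chi(s,j)=1$ if $s\ge j$, and $\chi(s,j)=-1$ otherwise. For a symmetric matrix $\Delta$ with zero row sums, define the *slack*

$$d_\Delta(s,j)=\chi(s,j)\sum_{t\ge j}\Delta(s,t),\qquad s\in S,\quad 2\le j\le n.$$

**Definition 2 (Contour-CAD).** $F\succeq_{cCAD}G$ if all slacks of $F^\theta-G^\theta$ are nonnegative, for every $\theta$.

Some of these inequalities are redundant. For instance, $d_\Delta(n,2)=d_\Delta(1,n)=-\Delta(1,n)$. Call $(s,j)$ *essential* if $1<s<n$ or $(s,j)=(1,n)$.

**Lemma 1.** *Let $n\ge3$.*

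1. *If the slacks of $\Delta$ are nonnegative at all essential pairs, they are nonnegative at all pairs.*
2. *For each essential pair, some $\Delta$ has negative slack at that pair and positive slack at all others, except that for the pair $(1,n)$ the slack at $(n,2)$ is also negative.*

All proofs are in the appendix.

## 3 When CAD Similarity Is Equivalent to Coordination

### 3.1 Coordination games with many actions

Players choose simultaneously from a finite set $A$. In state $\theta$, player $i$ of type $s$ receives

$$u(a_i,s,\theta)-\frac1{N-1}\sum_{i'\ne i}\ell(a_i,a_{i'};s,\theta).$$

We call $u$ the *stand-alone payoff* and $\ell$ the *loss*, and often omit the arguments $(s,\theta)$. Any pairwise payoff $v(a,b)$ can be put in this form without changing incentives, by setting $\ell(a,b)=v(b,b)-v(a,b)$.

**Definition 3 (Coordination games).** The game is a *coordination game* if, for all $(s,\theta)$, we have $\ell(a,a)=0$ and

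$$w(a,b,c):=\ell(b,a)+\ell(a,c)-\ell(b,c)\ge0\qquad\text{for all }a,b,c\in A. \tag{1}$$

The class $\mathcal C_k$ consists of the coordination games with $k$ actions in which $\ell$ does not depend on $s$, and $u(a,s,\theta)=\alpha(a,\theta)+\gamma(a)\cdot x_s$ for some $\alpha$ and $\gamma$.

Losses need not be symmetric. Examples include a fixed penalty for mismatching, any metric on $A$, and pairwise minimum-effort games.

With $A=\{0,1\}$, the gain from action 1 is affine in the fraction of opponents who choose it. Its slope is $\beta=\ell(0,1)+\ell(1,0)$, and (1) says exactly that $\beta\ge0$. Under common values, $\mathcal C_2$ is therefore BDK's class of common-value affine coordination games. Under private values, it consists of their private-value affine games with constant $\beta$.

#### Equilibrium

As in BDK, an *equilibrium* is a symmetric Bayes-Nash equilibrium in pure strategies $\sigma:S\to A$. Let $\mathcal E(\Gamma,F)$ be the set of equilibria of the game $\Gamma$ under $F$. For a nonempty proper subset $B$ of $A$, *participation in $B$* is $p(\sigma^{-1}(B))$. Let $\mathcal V_B(\Gamma,F)$ and $\mathcal U_B(\Gamma,F)$ be its maximum and minimum over equilibria. Throughout, a maximum over an empty set of equilibria is 0 and a minimum is 1.

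### 3.2 The exact condition

A polytope is *2-neighborly* if every two of its vertices span an edge. All simplices qualify, including points and segments.

**Definition 4 (Regularity).** The environment is *$k$-regular* if, for each $\theta$, the types in $S_\theta$ have distinct positions and the set $Z=\{z_s:s\in S_\theta\}$ has the following property.

- For $k=2$: $Z$ is the vertex set of a 2-neighborly polytope, or consists of the vertices of a simplex of dimension at least two and one point of its relative interior.
- For $k=3$: whenever a point of $Z$ lies strictly between two others, those two are vertices of the convex hull of $Z$.
- For $k=4$: no five points of $Z$ are collinear.
- For $k\ge5$: nothing further is required.

**Theorem 1.** *Fix an environment and $k\ge2$. Consider the following statements about information structures $F$ and $G$.*

- *(a) $F\succeq_{CAD}G$.*
- *(b) $\mathcal E(\Gamma,F)\supseteq\mathcal E(\Gamma,G)$ for all $\Gamma\in\mathcal C_k$.*
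- *(c) $\mathcal V_B(\Gamma,F)\ge\mathcal V_B(\Gamma,G)$ for all $\Gamma\in\mathcal C_k$ and all $B$.*
- *(d) $\mathcal U_B(\Gamma,F)\le\mathcal U_B(\Gamma,G)$ for all $\Gamma\in\mathcal C_k$ and all $B$.*

*Then:*

1. *Statement (a) implies $\mathcal E(\Gamma,F)\supseteq\mathcal E(\Gamma,G)$ for every coordination game $\Gamma$.*
2. *If the environment is $k$-regular, (a)–(d) are equivalent.*
3. *If it is not, some $F$ and $G$ satisfy (b), (c) and (d) but violate (a).*

Under private values the positions are the vertices of a simplex, so the environment is $k$-regular for every $k$. Parts 1 and 2 with $k=2$ then give BDK's Theorem 1 for structures with common marginals.

Part 1 follows from one identity. Fix a strategy $\sigma$ for the opponents. Let $m_s^F(b)$ be $p(s)$ times type $s$'s expected gain from playing $\sigma(s)$ instead of $b$. We have $\ell(b,c)-\ell(a,c)=\ell(b,a)-w(a,b,c)$ and $w(a,b,a)=0$, and the rows of $F^\theta-G^\theta$ sum to zero. Hence

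$$m_s^F(b)-m_s^G(b)=\sum_\theta\mu_0(\theta)\sum_{t\ne s}\big[G^\theta(s,t)-F^\theta(s,t)\big]\,w\big(\sigma(s),b,\sigma(t);s,\theta\big). \tag{2}$$

Under (a), every term is nonnegative.

Parts 2 and 3 rest on a property of single-person decision problems. Given affine functions $(f_a)_{a\in A}$ of the position and a nonempty proper subset $B$ of $A$, write

$$\varphi(z)=\max_{a\in B}f_a(z)-\max_{a\notin B}f_a(z). \tag{3}$$

For $T\subseteq W\subseteq S$, say that $T$ is *$k$-separable in $W$* if some such $\varphi$ with $|A|=k$ is positive at the positions of $T$ and negative at those of $W\setminus T$. For $k=2$ this is strict separation by a hyperplane. Duplicating an action shows that the property is preserved when $k$ rises.

**Proposition 1.** *Suppose that the types in $S_\theta$ have distinct positions. These positions have the property listed for $k$ in Definition 4 if and only if every two-element subset of $S_\theta$ is $k$-separable in $S_\theta$.*

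If a pair $\{s,s'\}$ is separable, we can build a game in which one of the two types cares only about the probability of meeting the other. That game detects any increase in $F^\theta(s,s')$.

If the pair is not separable, we make this disagreement more likely and all others less likely, arriving at conditionally independent signals. Expected payoffs are then affine in the position. We show that if any equilibrium of any game in $\mathcal C_k$ were lost, these expected payoffs would themselves separate the pair.

### 3.3 Contour-CAD without affine independence

Now let $A=\{0,1\}$. A *cutoff equilibrium* is an equilibrium in which $\sigma$ is nondecreasing, and participation means participation in action 1. We write $\triangle$ for symmetric difference.

**Definition 5 (Cutoff regularity).** An environment with $n\ge3$ is *cutoff-regular* if $K_j\triangle\{s\}$ is 2-separable in $S$ for every essential pair $(s,j)$.

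**Theorem 2.** *Fix an environment with $n\ge3$, and consider the following statements.*

- *(a) $F\succeq_{cCAD}G$.*
- *(b) In every $\Gamma\in\mathcal C_2$, each cutoff equilibrium under $G$ is an equilibrium under $F$.*
- *(c) In every $\Gamma\in\mathcal C_2$, maximal participation over cutoff equilibria is weakly higher under $F$ than under $G$, and minimal participation is weakly lower.*

*Then:*

1. *If the environment is cutoff-regular, (a)–(c) are equivalent.*
2. *If it is not, and $S_\theta=S$ for some $\theta$, then some $F$ and $G$ satisfy (b) and (c) but violate (a).*

With $n=2$, the proof of part 1 gives the equivalence whenever $z_1\ne z_2$. Affine independence makes all $2^n$ sets of types 2-separable, so BDK's common-value equivalence is a special case. Cutoff regularity asks this of fewer than $n^2$ sets, each of which splits $1,\dots,n$ into at most four consecutive blocks. This is why the number of states need not grow with $n$.

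**Remark 1.** BDK also require different types, or different states, to have different payoff functions. Imposing this on their two classes of games changes nothing. In the two-action games used in our proofs, one can perturb the coefficients of the affine function $\varphi$ to make them distinct, and then subtract a constant to restore its zero.

## 4 Applications

### 4.1 How many states are needed?

Call the signals *strictly totally positive of order $r$* if there are at least $r$ states and, for some ordering of the states, all minors of the matrix $(\pi_\theta(s))$ of order at most $r$ are positive. The kernel $e^{\eta y}$ has positive minors of every order (Karlin, 1968). So the property holds, given $r$ states, whenever $\pi_\theta(s)$ is proportional to $g(s)e^{\eta_\theta y_s}$ with $g>0$ and with $\eta$ and $y$ strictly increasing. Binomial signals are an example.

**Proposition 2.** *Suppose that values are common and that $S_\theta=S$ for all $\theta$.*

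1. *Strict total positivity of order four implies cutoff regularity, for every $n\ge3$. Order five implies 2-regularity, for every $n$.*
2. *The table gives the largest number of signals for which the equivalence holds in some environment with the stated number of states.*

| | 2 states | 3 states | 4 states | 5 or more |
|---|---|---|---|---|
| Theorem 2 | 2 | 4 | no bound | no bound |
| Theorem 1, $k=2$ | 2 | 4 | 5 | no bound |
| Theorem 1, $k=3$ | 3 | no bound | no bound | no bound |
| Theorem 1, $k=4$ | 4 | no bound | no bound | no bound |
| Theorem 1, $k\ge5$ | no bound | no bound | no bound | no bound |

### 4.2 Similarity and ordered actions

Extra actions can replace extra states for contour-CAD too. Call a game in $\mathcal C_k$ *ordered* if $A=\{1,\dots,k\}$ and $\ell(a,b;\theta)=|\rho_\theta(a)-\rho_\theta(b)|$, with each $\rho_\theta$ nondecreasing. Pairwise minimum-effort games have this form.

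**Proposition 3.** *If $F\succeq_{cCAD}G$, then in every ordered game, each nondecreasing equilibrium under $G$ is an equilibrium under $F$. Conversely, suppose that some affine function of $z_s$ is strictly increasing in $s$. If the conclusion holds for all ordered games with four actions, then $F\succeq_{cCAD}G$.*

Two states and a strictly monotone likelihood ratio are enough for the converse.

### 4.3 Beyond the triangle inequality

Part 1 of Theorem 1 extends to no other pairwise loss.

**Proposition 4.** *Let values be private. Let $\ell:A\times A\to\mathbb R$ vanish on the diagonal and violate (1). Then there are stand-alone payoffs and structures $F\succeq_{CAD}G$ such that some equilibrium under $G$ is not an equilibrium under $F$.*

For example, the quadratic loss $(a-b)^2$ on $\{0,1,2\}$ violates (1). With three actions, strategic complementarity alone does not ensure that more similar information preserves equilibria.

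## A Appendix: Proofs

### A.1 Proof of Lemma 1

For $1\le i,j\le n+1$, let $C(i,j)=\sum_{s\ge i,\,t\ge j}\Delta(s,t)$. The array $C$ is symmetric and vanishes when an index equals $1$ or $n+1$. Conversely, every such array arises from a symmetric matrix with zero row sums, namely

$$\Delta(s,t)=C(s,t)-C(s+1,t)-C(s,t+1)+C(s+1,t+1).$$

So $C$ is an arbitrary function $C([i,j])=C(i,j)$ of the integer intervals $[i,j]\subseteq[2,n]$. Since $\sum_{t\ge j}\Delta(s,t)=C(s,j)-C(s+1,j)$,

$$
d_\Delta(s,j)=\begin{cases}
C([2,j]) & s=1,\\
C([s+1,j])-C([s,j]) & 1<s<j,\\
C([j,s])-C([j,s+1]) & j\le s<n,\\
C([j,n]) & s=n.
\end{cases}
$$

Thus the pairs with $1<s<n$ correspond one-to-one to the pairs of intervals $I\subset J$ with $|J|=|I|+1$, and their slack is $C(I)-C(J)$.

If the essential slacks are nonnegative, then $C(I)\ge C([2,n])=d_\Delta(1,n)\ge0$ for all $I$. This gives the remaining inequalities and proves part 1.

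For part 2, start from $C(I)=n-|I|$, for which all slacks are at least 1. For the pair $(1,n)$, reset $C([2,n])$ to $-1$. The slacks at $(1,n)$ and $(n,2)$ become negative, and no other slack falls. For the pair corresponding to $I\subset J$, lower $C(I)$ by $\frac23$ and raise $C(J)$ by $\frac23$. Its slack becomes $-\frac13$, and every other slack changes by at most $\frac23$. ∎

### A.2 Proof of Proposition 1

The claim is trivial if $|Z|\le2$, so let $|Z|\ge3$. We identify types with their positions, and let $V$ be the vertex set of the convex hull of $Z$.

**Two actions.** If $Z$ is the vertex set of a 2-neighborly polytope, each pair is separated by slightly shifting a hyperplane that exposes its edge.

Suppose next that $Z=V\cup\{o\}$, where $V$ is affinely independent, $|V|\ge3$, and $o$ is a relative interior point. An affine function can be prescribed freely on $V$. For small $\varepsilon>0$, the function equal to $\varepsilon$ at $v,v'$ and $-1$ at the other vertices separates $\{v,v'\}$. The function equal to $1$ at $v$ and $-\varepsilon$ at the other vertices separates $\{v,o\}$.

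Conversely, let every pair be 2-separable. An affine function attains its maximum at a vertex, so every pair contains a vertex. Hence at most one point of $Z$ is not a vertex.

Suppose $Z=V$, and let $f$ separate $\{z,z'\}$, with $f(z)\le f(z')$. If equality holds, these are the only maximizing vertices, so they span an edge. Otherwise $z$ is not a maximizer, so it has an adjacent vertex with a larger value of $f$. That vertex must be $z'$. Thus the polytope is 2-neighborly.

Suppose $Z=V\cup\{o\}$ with $o\notin V$. For each $v\in V$, separation of $\{v,o\}$ shows that $o$ is outside the convex hull of $V\setminus\{v\}$. By Carathéodory's theorem, $o$ is a convex combination, with positive weights, of an affinely independent subset of $V$. That subset must be all of $V$. Finally $|V|\ge3$, since the ends of a segment cannot be separated from a point between them.

**Three or more actions.** Fix a pair $\{z,z'\}$ and let $L$ be the line through it. Read along $L$, the points of $Z\cap L$ form $r_1$ maximal runs of points in the pair and $r_0$ maximal runs of other points.

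*Any separation has $|B|\ge r_1$ and $|A\setminus B|\ge r_0$.* Indeed, all maximizers of $f_a$ lie in $B$ at points of the pair, and outside $B$ at the other points. The set on which a given action is a maximizer is convex. So no action is a maximizer in two different runs.

*There is a separation with $r_1+\max\{2,r_0\}$ actions.* Take a convex piecewise affine function on $L$ with one kink between each two consecutive runs. Assign one action to each piece, and put it in $B$ if its run belongs to the pair. If necessary, add actions outside $B$ with a very low constant payoff until there are two such actions. Extend all these functions affinely to the whole space. Then $\varphi$ has the required signs on $Z\cap L$.

Now choose an affine $g$ that vanishes on $L$ and at no point of $Z\setminus L$. This is possible because a real vector space is not a finite union of proper subspaces. Add $\lambda g$ to one action outside $B$, and subtract it from another. For large $\lambda$, the function $\varphi$ is negative on $Z\setminus L$ and unchanged on $L$.

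If no point of $Z$ lies strictly between $z$ and $z'$, then $r_1=1$ and $r_0\le2$, so three actions suffice. Otherwise $r_1=2$ and $1\le r_0\le3$. Five actions then suffice, and four suffice exactly when $r_0\le2$. Some pair has $r_0=3$ exactly when five points are collinear. This settles $k\ge4$.

It remains to treat $k=3$ and $r_1=2$. A separation must have a single action outside $B$, whose function we may normalize to zero. Some $b\in B$ has $f_b(z)>0$. The function $f_b$ is negative at every point outside the pair. One such point lies between $z$ and $z'$, so $f_b(z')<0$ as well. Hence $z$ is a vertex, and by symmetry so is $z'$. Conversely, each of two vertices can be cut off by its own affine function. These two functions, as $B$, and the zero function separate the pair. ∎

### A.3 Two constructions

The coordinates of a posterior sum to one. Hence the expected stand-alone payoffs in $\mathcal C_k$ are exactly the affine functions of the position. Let $F_0$ be the structure with conditionally independent signals.

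**Lemma 2.**

1. *Fix $\Gamma\in\mathcal C_k$ and a strategy $\sigma$ for the opponents. There are affine functions $f_a$ such that, under $F_0$, each type $t$ expects $f_a(z_t)$ from action $a$.*
2. *Fix $\theta$ and a symmetric matrix $M$ on $S_\theta\times S_\theta$ with zero row sums. For small $\delta>0$ there is a structure, written $F_0+\delta M$, that equals $F_0$ in the other states and has pair probabilities $\pi_\theta(s)\pi_\theta(t)+\delta M(s,t)$ in state $\theta$.*

*Proof.* For part 1, take

$$f_a(\mu,x)=\gamma(a)\cdot x+\sum_{\theta}\mu(\theta)\Big[\alpha(a,\theta)-\sum_r\pi_\theta(r)\,\ell(a,\sigma(r);\theta)\Big].$$

For part 2, give $(s_1,\dots,s_N)\in S_\theta^N$ the probability

$$\Big(\prod_i\pi_\theta(s_i)\Big)\Big[1+\delta\sum_{i<i'}\frac{M(s_i,s_{i'})}{\pi_\theta(s_i)\pi_\theta(s_{i'})}\Big].$$

This is exchangeable, and positive for small $\delta$. Summing over one coordinate removes all terms in $M$ that involve it, which gives the stated marginals. ∎

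The next lemma adapts BDK's construction to several actions.

**Lemma 3.** *Let $\varphi$ be as in (3), with $|A|=k$. Fix a state $\theta$, a type $s$ with $\varphi(z_s)=0$, a set $K\subseteq S$ and a structure $G$. There is a game in $\mathcal C_k$ with the following properties, for every structure $F$ and every strategy $\sigma$ of the opponents.*

- *(i) Within $B$, and within $A\setminus B$, type $t$ ranks actions by $f_a(z_t)$.*
- *(ii) All best responses of type $t$ lie in $B$ if $\varphi(z_t)>0$, and outside $B$ if $\varphi(z_t)<0$.*
- *(iii) If $\sigma^{-1}(B)\cap S_\theta=K\cap S_\theta$, then type $s$'s best payoff in $B$, minus her best payoff outside $B$, has the sign of $F^\theta(s,K)-G^\theta(s,K)$.*
- *(iv) The expected payoffs of types outside $S_\theta$ depend on neither $F$ nor $\sigma$.*

*Proof.* Give action $a$ the expected stand-alone payoff $f_a+\kappa\mathbf 1_{a\in B}$. In state $\theta$, let $\ell(a,b)=\varepsilon$ if exactly one of $a,b$ is in $B$, and $\ell(a,b)=0$ otherwise. Set $\ell=0$ in the other states. This game is in $\mathcal C_k$ and satisfies (i) and (iv).

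With $T=\sigma^{-1}(B)$, type $t$'s best payoff in $B$, minus her best payoff outside $B$, is

$$\varphi(z_t)+\kappa+\varepsilon\,\frac{\mu_0(\theta)}{p(t)}\big[2F^\theta(t,T)-\pi_\theta(t)\big].$$

The last term has absolute value at most $\varepsilon$. Choose $\kappa$ so that the expression vanishes for $t=s$, $T=K$ and $F=G$. Then (iii) holds and $|\kappa|\le\varepsilon$. Property (ii) holds once $\varepsilon>0$ is so small that $2\varepsilon<|\varphi(z_t)|$ whenever $\varphi(z_t)\ne0$. ∎

### A.4 Proof of Theorem 1

**Step 1: (a) ⇒ (b) ⇒ (c) ⇔ (d).** Identity (2) proves part 1, and hence (b). Participation under a given strategy depends only on $p$, so (b) implies (c). Finally, $\mathcal U_B=1-\mathcal V_{A\setminus B}$.

**Step 2: under $k$-regularity, (d) ⇒ (a).** Suppose that $F^\theta(s,s')>G^\theta(s,s')$ for some $s\ne s'$. Then $s,s'\in S_\theta$. By Proposition 1, some $\varphi$ is positive at $z_s$ and $z_{s'}$, and negative at the other positions of $S_\theta$.

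Since $z_s\ne z_{s'}$, we can add one small affine function to all $f_a$ with $a\in B$ to obtain $\varphi(z_s)\ne\varphi(z_{s'})$ while keeping these signs. The matrices $F^\theta$ and $G^\theta$ are symmetric, so we may assume $\varphi(z_s)<\varphi(z_{s'})$. Subtract the constant $\varphi(z_s)$ from all $f_a$ with $a\in B$. Now $\varphi(z_s)=0<\varphi(z_{s'})$, and $\varphi$ is still negative on the rest of $S_\theta$.

Apply Lemma 3 with $K=\{s'\}$. Let $O$ be the set of types outside $S_\theta$ whose best responses all lie in $B$. By (iv), it depends on neither the structure nor the strategy. Under $G$, type $s$ is indifferent between $B$ and its complement when $\sigma^{-1}(B)=O\cup\{s'\}$, so there is an equilibrium with this participation set.

In any equilibrium under $F$, the types in $O\cup\{s'\}$ choose from $B$, and those in $S_\theta\setminus\{s,s'\}$ do not. If $s$ chose outside $B$, then (iii) would give her a profitable deviation. Hence

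$$\mathcal U_B(\Gamma,F)\ge p(O)+p(s')+p(s)>\mathcal U_B(\Gamma,G),$$

and (d) fails. This proves part 2.

Now suppose that $k$-regularity fails in state $\theta$. If the positions in $S_\theta$ are distinct, Proposition 1 gives a pair that is not $k$-separable, and necessarily $|S_\theta|\ge3$. If two types share a position and $|S_\theta|\ge3$, a pair containing exactly one of them is not $k$-separable. Step 3 treats both cases, and Step 4 treats the only other one. By Step 1, it suffices to find $F$ and $G$ that satisfy (b) and violate (a).

Below, $\ell$ and $w$ refer to state $\theta$, and $\bar\ell(a,b)=\ell(a,b)+\ell(b,a)$. The triangle inequality gives

$$0\le w(a,b,c)\le w(a,b,b)=\bar\ell(a,b), \tag{4}$$

$$w(a,b,c)-w(a,b,e)=[\ell(a,c)-\ell(a,e)]+[\ell(b,e)-\ell(b,c)]\le\bar\ell(c,e). \tag{5}$$

**Step 3: $|S_\theta|\ge3$ and $\{s,s'\}$ is not $k$-separable in $S_\theta$.** Let $M(s,s')=M(s',s)=-1$. Let all other off-diagonal entries on $S_\theta\times S_\theta$ equal 2, and choose the diagonal to make the row sums zero. Take $F=F_0$ and $G=F_0+\delta M$. Then (a) fails at $(s,s')$.

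Let $\Gamma\in\mathcal C_k$ and $\sigma\in\mathcal E(\Gamma,G)$, and take the functions $f_a$ from Lemma 2. Types outside $S_\theta$ have the same incentives under $F$ and $G$. For $t\in S_\theta$ and $b\in A$, identity (2) and $m_t^G(b)\ge0$ give

$$p(t)\big[f_{\sigma(t)}(z_t)-f_b(z_t)\big]\ \ge\ \delta\mu_0(\theta)\sum_{r\in S_\theta\setminus\{t\}}M(t,r)\,w\big(\sigma(t),b,\sigma(r)\big). \tag{6}$$

Put $R=S_\theta\setminus\{s,s'\}$ and $E=\sigma(R)$, which is nonempty. For $t\in R$, the sum in (6) is nonnegative. So these types play best responses under $F$.

Suppose that $\sigma\notin\mathcal E(\Gamma,F)$. By symmetry, we may assume that $s$ has a profitable deviation $b$. Write $a=\sigma(s)$ and $c=\sigma(s')$, and fix any $e\in E$.

The sum in (6) for type $s$ and action $b$ must be negative. Its only possibly negative term is $-w(a,b,c)$, so $w(a,b,c)>w(a,b,e)$. By (5), $\bar\ell(c,e)>0$.

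For type $s'$ and action $e$, the sum in (6) is, by (4), at least

$$2w(c,e,e)-w(c,e,a)\ge\bar\ell(c,e)>0.$$

Hence $f_c(z_{s'})>f_e(z_{s'})$.

For type $s$ and action $e$, the sum is at least $2w(a,e,e)-w(a,e,c)\ge0$. Hence $f_b(z_s)>f_a(z_s)\ge f_e(z_s)$.

Since $e\in E$ was arbitrary, $b$ and $c$ belong to $B=A\setminus E$. For this $B$, the function (3) is positive at $z_s$ and $z_{s'}$. It is nonpositive at the positions of $R$, because each of those types has a best response in $E$. Subtracting a small positive constant from the functions in $B$ therefore separates $\{s,s'\}$ in $S_\theta$ with $k$ actions. This contradiction proves (b).

**Step 4: $S_\theta=\{s,s'\}$ and $z_s=z_{s'}=z$.** Let $M$ have off-diagonal entries $1$ and diagonal entries $-1$. Take $G=F_0+\delta M$ and $F=F_0+2\delta M$, so that (a) fails.

Let $\Gamma\in\mathcal C_k$ and $\sigma\in\mathcal E(\Gamma,G)$, with $a=\sigma(s)$ and $c=\sigma(s')$. Comparing $F_0$ with $G$ as in (6) gives

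$$p(s)[f_a(z)-f_c(z)]\ge\delta\mu_0(\theta)\bar\ell(a,c),\qquad p(s')[f_c(z)-f_a(z)]\ge\delta\mu_0(\theta)\bar\ell(a,c).$$

So $\bar\ell(a,c)=0$. By (5) with $e=a$, we get $w(a,b,c)=0$ for all $b$. In the same way, $w(c,b,a)=0$. By (2), all incentives under $F$ and $G$ coincide, so $\sigma\in\mathcal E(\Gamma,F)$. ∎

### A.5 Proof of Theorem 2

**Step 1: (a) ⇒ (b) ⇒ (c).** With two actions and $b\ne a$, we have $w(a,b,c)=\beta(\theta)\mathbf 1_{c=b}$. If $\sigma^{-1}(1)=K_j$ with $2\le j\le n$, identity (2) becomes

$$m_t^F-m_t^G=\sum_\theta\mu_0(\theta)\beta(\theta)\,d_{F^\theta-G^\theta}(t,j), \tag{7}$$

where $m_t$ refers to type $t$'s only deviation. Under a constant strategy, incentives do not depend on the structure. So (a) implies (b), and (b) implies (c).

**Step 2: under cutoff regularity, (c) ⇒ (a).** Each $K_j$ with $2\le j\le n$ is 2-separable in $S$. Indeed, $K_j=K_{j+1}\triangle\{j\}$ for $j<n$, and $K_n=K_{n-1}\triangle\{n-1\}$.

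If (a) fails, Lemma 1 gives a state $\theta$ and an essential pair $(s,j)$ with negative slack. Take affine functions that separate $K_j$ and $K_j\triangle\{s\}$. They have opposite signs at $z_s$ and the same strict sign at every other type. So some convex combination $\varphi$ vanishes at $z_s$ and has sign $\chi(t,j)$ at $z_t$ for every $t\ne s$.

Apply Lemma 3 with $f_1=\varphi$, $f_0=0$, $B=\{1\}$ and $K=K_j$. Then $K_j$ is the participation set of a cutoff equilibrium under $G$. By (iii) and the negative slack, it is not one under $F$. By (ii), the only other candidate under $F$ is $K_j\triangle\{s\}$.

If $s\in K_j$, maximal participation is therefore strictly lower under $F$. If $s\notin K_j$, minimal participation is strictly higher. Since $0<p(K_j)<1$, both conclusions also hold when $F$ has no cutoff equilibrium. So (c) fails.

**Step 3: necessity.** Let $S_\theta=S$, and let $(s,j^*)$ be an essential pair for which $K_{j^*}\triangle\{s\}$ is not 2-separable. Take the matrix $\Delta$ for this pair from Lemma 1. Let $F=F_0$ and $G=F_0-\delta\Delta$, with the perturbation in state $\theta$. Then (a) fails.

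Suppose that some cutoff equilibrium under $G$ of some $\Gamma\in\mathcal C_2$ fails under $F$. Its participation set is $K_j$ for some $2\le j\le n$. Let $t$ be a type who deviates. By (7), $\beta(\theta)>0$ and $d_\Delta(t,j)<0$.

For this $j$, all other types have positive slack. This holds also when the chosen pair is $(1,n)$, because the two negative slacks then have different cutoffs, $n$ and $2$. So (7) gives $m_r^F>0$ for all $r\ne t$, while $m_t^F<0$.

By Lemma 2, $m_r^F=p(r)\chi(r,j)f(z_r)$ for a single affine function $f$. Thus $f$ separates $K_j\triangle\{t\}$. Either $(t,j)=(s,j^*)$, or $(s,j^*)=(1,n)$ and $(t,j)=(n,2)$. In the second case, $K_j\triangle\{t\}$ is the complement of $K_{j^*}\triangle\{s\}=\{1,n\}$, which $-f$ then separates. Both cases are contradictions, so (b) and (c) hold. ∎

### A.6 Proof of Proposition 2

**Part 1.** Let the signals be strictly totally positive of order $r$. Let $T$ and its complement split $1,\dots,n$ into at most $r$ runs. We claim that $T$ is 2-separable in $S$.

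If it is not, the convex hulls of the posteriors of $T$ and of its complement intersect. By Bayes' rule, there is then a nonzero vector $c$, nonnegative on $T$ and nonpositive elsewhere, with $\sum_tc_t\pi_\theta(t)=0$ for all $\theta$.

For each run on which $c$ is not identically zero, form the vector $\big(\sum_{t\in\text{run}}|c_t|\pi_\theta(t)\big)_\theta$. These vectors, say $r'\le r$ of them, are linearly dependent. But by multilinearity, their determinant on the first $r'$ states is a nonempty sum of positive multiples of minors of order $r'$. It is therefore positive, a contradiction.

The sets $K_j\triangle\{s\}$ give at most four runs, and pairs give at most five. Positive minors of order two make the posteriors distinct. Definition 5 and Proposition 1 complete the proof.

**Part 2.** Any points $\mu_1,\dots,\mu_n$ in the relative interior of $\Delta(\Theta)$ are the posteriors of a full-support environment. To see this, let $\mu_0$ be their average and set $\pi_\theta(s)=\mu_s(\theta)/(n\mu_0(\theta))$. The question is therefore about finite configurations in dimension $|\Theta|-1$.

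The rows for $k\ge3$ follow from Definition 4. On a line it permits at most three points if $k=3$, at most four if $k=4$, and any number if $k\ge5$. Points on a circle satisfy it for all $k\ge3$.

For $k=2$, consider a 2-neighborly polytope of dimension $d\le3$. It has at most $d+1$ vertices. Otherwise, Radon's theorem splits $d+2\le5$ of its vertices into two parts with intersecting convex hulls. One part has at most two elements and so spans a face, which cannot meet the convex hull of the other vertices. A simplex with an interior point has $d+2$ points and requires $d\ge2$. This gives the entries 2, 4 and 5, and part 1 gives the last entry.

For the first row, suppose that the environment is cutoff-regular. By Radon's theorem, points are affinely independent if each of their partitions into two parts is strictly separable. Recall from Step 2 of A.5 that the sets $K_j$ are separable.

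The sets $K_2$, $K_n$ and $\{1,n\}$ induce all three partitions of $\{1,2,n\}$. So $n\ge3$ requires three states. If $n\ge5$, the sets

$$K_3,\quad K_4,\quad K_5,\quad K_2\triangle\{3\},\quad K_2\triangle\{4\},\quad K_5\triangle\{2\},\quad K_5\triangle\{3\}$$

induce all seven partitions of $\{2,3,4,5\}$. So $n\ge5$ requires four states.

The entry 2 is attained by two distinct posteriors. The entry 4 is attained by placing $\mu_2$ in the interior of the triangle with vertices $\mu_1,\mu_3,\mu_4$. Each set in Definition 5 is then a pair, the vertex $\{4\}$, or the complement of the vertex $\{1\}$, and all of these are separable. Part 1 gives the remaining entries. ∎

### A.7 Proof of Proposition 3

The loss of an ordered game is a nonnegative combination of threshold losses. A threshold loss equals 1 if the two actions lie on opposite sides of a given threshold, and 0 otherwise. For such a loss, $w(a,b,c)=2$ if $b$ and $c$ both lie on the side opposite to $a$, and $w(a,b,c)=0$ otherwise.

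If $\sigma$ is nondecreasing, the types who play on the side opposite to $\sigma(s)$ form an upper or lower contour set $T$ that omits $s$. Contour-CAD gives $G^\theta(s,T)\ge F^\theta(s,T)$. Since $w$ is linear in $\ell$, the right side of (2) is nonnegative. This proves the first claim.

For the converse, let $y$ be affine, with $y_t=y(z_t)$ strictly increasing. Fix $\theta$, $2\le j\le n$ and $s\ge j$. Choose $\bar y\in(y_{j-1},y_j)$, let $B=\{3,4\}$, and set

$$f_1=\bar y-y,\qquad f_2=y-y_s,\qquad f_3=0,\qquad f_4=2(y-y_s).$$

Then $\varphi(z_s)=0$, and $\varphi(z_t)$ has sign $\chi(t,j)$ for $t\ne s$. The game constructed in Lemma 3 with $K=K_j$ is ordered.

Under $G$, it has the nondecreasing equilibrium that plays 1 for $t<j$, plays 3 for $j\le t\le s$, and plays 4 for $t>s$. By (iii), this survives under $F$ only if $F^\theta(s,K_j)\ge G^\theta(s,K_j)$. Reversing the order of both signals and actions gives the inequalities for $s<j$. ∎

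### A.8 Proof of Proposition 4

Choose $a,b,c$ with $w(a,b,c)<0$. Then $b\ne a$. Let $G=F_0$ and $F=F_0+\delta M$, where $M(1,1)=M(2,2)=1$, $M(1,2)=M(2,1)=-1$, and all other entries are zero. Then $F\succeq_{CAD}G$.

Let $\sigma(1)=a$ and $\sigma(t)=c$ for $t\ne1$. Choose stand-alone payoffs that make $c$ dominant for every $t\ne1$, and that make both $a$ and $b$ best responses to $\sigma$ for type 1 under $G$. Then $\sigma$ is an equilibrium under $G$. Identity (2), whose derivation does not use the triangle inequality, gives $m_1^F(b)=\delta\,w(a,b,c)<0$. So $\sigma$ is not an equilibrium under $F$. ∎
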